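\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\pth}{\mathrm{path}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\brx}{\mathbf{x}}
\newcommand{\bry}{\mathbf{y}}

\allowdisplaybreaks

\begin{document}

\title{Exact Asymptotics for Learning Homogeneous Ising Trees: A Short Proof for Noiseless and Noisy Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tandon, Tan, and Zhu [IEEE J.\ Sel.\ Areas Inform.\ Th., 2020] determined, to within a factor $1+o(n^{-1})$, the probability that the structure of a homogeneous Ising tree with no external field is learned incorrectly from $n$ noiseless or noisy samples. We give a short, self-contained proof of their theorem that treats both settings at once. A Chernoff bound with a single fixed parameter removes all non-dominant error events and all overlaps between dominant ones. What remains, ties included, is exactly one trigonometric integral, which we expand by Taylor's theorem. No theorem of ordinary or strong large deviations is used. The argument improves the factor to $1+O(n^{-2})$, and it remains valid when the number of nodes grows with $n$ at a small exponential rate.
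\end{abstract}

\section{Introduction}
A tree-structured graphical model can be learned by assigning an empirical weight to each pair of nodes and computing a maximum weight spanning tree (MWST). This idea is due to Chow and Liu~\cite{ChowLiu68}. Tan, Anandkumar, Tong, and Willsky~\cite{Tan11} found the exponential rate at which the error probability decays. They showed that it is governed by a \emph{crossover}, in which a non-edge outweighs a true edge on the path between its endpoints. For Ising trees, finite-sample bounds were obtained by Bresler and Karzand~\cite{BK20}, and for noisy samples by Nikolakakis, Kalogerias, and Sarwate~\cite{NKS19}.

A much finer result is available when the Ising tree is homogeneous and has no external field. Tandon, Tan, and Zhu~\cite[Thms.~3 and~5]{TTZ20} found the \emph{exact asymptotics} of the error probability, including the prefactor and its $1/n$ correction. Their proof combines Sanov's theorem, two strong large deviations expansions of Blackwell and Hodges~\cite{BH59}, an enumeration of ties on three nodes, and a reduction to three-node sub-trees for which they refer to~\cite{NKS19b}. It is then repeated for noisy samples. Later work takes their exponent as the benchmark for active learning~\cite{ZTT21}, but we know of no other proof of the expansion.

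In this paper, we prove both theorems from first principles, using two observations. First, the Chernoff parameter that is optimal for a dominant crossover is good enough for every other event that has to be discarded, so the exponents of those events need never be computed. Second, the random walk behind a dominant crossover becomes symmetric after tilting. Counting a tie as half an error then turns its tail probability into an integral against the Poisson kernel, so ties and strict crossovers need no separate expansions.

The individual tools are classical. Crossover events come from~\cite{Tan11} and also underlie~\cite{BK20,NKS19}. The three-valued random walk, its tilt, the weight $1/2$ for ties (see also~\cite{Haim18}), and the count of dominant events all appear in~\cite{TTZ20}. Writing a tilted probability as an inversion integral and applying Laplace's method is the saddlepoint technique~\cite{Daniels54}, which is familiar in channel coding~\cite{MGC06,FMG18}. Our contribution is the shorter route that these tools permit here.

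The paper is organized as follows. Sec.~\ref{sec:prelim} fixes the model and notation. Sec.~\ref{sec:cross} isolates the dominant crossovers, and Sec.~\ref{sec:exact} evaluates their contribution and presents the main theorem. Sec.~\ref{sec:highdim} allows the number of nodes to grow, and Sec.~\ref{sec:reflect} concludes. The entire proof of the main theorem is in Appendices~\ref{app:reduce}--\ref{app:main}.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
Let $T_P$ be a tree on the nodes $\{1,\ldots,p\}$, where $p\ge3$, with edge set $\cE_P$ and degrees $d_1,\ldots,d_p$. For a pair of distinct nodes $g=\{i,j\}$, let $\pth(g)\subset\cE_P$ be the set of edges on the path from $i$ to $j$. A path with two edges is specified by its middle node and two neighbors of that node, so the number of such paths is
\begin{equation}
\zeta_P:=\sum_{i=1}^p\frac{d_i(d_i-1)}{2}\ \ge 1 .
\end{equation}

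\subsection{System Model}
We use the model of~\cite{TTZ20}, written over the alphabet $\{+1,-1\}$. Fix $0<\theta<1/2$ and $0\le q<1/2$. The vector $\brx=[x_1,\ldots,x_p]\sim P$ is Markov on $T_P$, its marginals are uniform, and the endpoints of each edge disagree with probability $\theta$. Equivalently, $x_1$ and the edge signs $\xi_{\{i,j\}}:=x_ix_j$, $\{i,j\}\in\cE_P$, are independent, with $x_1$ uniform and $\bbP(\xi_e=-1)=\theta$.

We observe $y_i:=x_iw_i$, where the signs $w_i$ are i.i.d., independent of $\brx$, and equal to $-1$ with probability $q$. The noiseless setting is $q=0$. Every value of $\bry$ in $\{+1,-1\}^p$ has positive probability, and for each pair $g=\{i,j\}$,
\begin{equation}
y_g:=y_iy_j=w_iw_j\prod_{e\in\pth(g)}\xi_e . \label{eq:product}
\end{equation}

Put $\rho:=\bbE[\xi_e]=1-2\theta$ and $\kappa:=(\bbE[w_i])^2=(1-2q)^2$, and define
\begin{gather}
a:=\kappa\,\theta(1-\theta)+q(1-q),\qquad b:=\kappa\,\theta^2+q(1-q),\\
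z:=\sqrt{b/a},\qquad \lambda:=1-\big(\sqrt a-\sqrt b\big)^2,\qquad \sigma^2:=2\sqrt{ab}/\lambda .
\end{gather}
Since $4q(1-q)=1-\kappa$, we have
\begin{equation}
2(a-b)=\kappa\rho(1-\rho),\qquad 2(a+b)=1-\kappa\rho . \label{eq:ab}
\end{equation}
In particular, $0<b<a<1/2$, and both $z$ and $\lambda$ lie in $(0,1)$. In the notation of~\cite{TTZ20}, $a=2\beta_1$, $b=2\beta_2$, $\lambda=\exp(-K_P^{(q)})$, and $\sigma^2=\mu_2$.

\subsection{Problem Statement}
Given $n$ i.i.d.\ copies of $\bry$, let $\hA_g$ be the fraction of them in which $y_g=1$. The estimate $\widehat\cE$ is the edge set of an MWST of the complete graph with weights $\hA_g$. For $q=0$ this is the maximum likelihood rule, as observed in~\cite{TTZ20}, because the likelihood of a tree with edge set $\cE$ is proportional to $((1-\theta)/\theta)^{n\sum_{e\in\cE}\hA_e}$.

Ties are broken at random. One may choose uniformly among all MWSTs, or run Prim's or Kruskal's algorithm and choose uniformly among the heaviest admissible pairs at each step. The results hold for each of these rules. We seek the probability of the error event
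\begin{equation}
\cA_P(n):=\{\widehat\cE\ne\cE_P\}.
\end{equation}

\section{Crossover Events and Dominant Errors}\label{sec:cross}
A \emph{swap} $s=(e,g)$ consists of a non-edge $g$ and an edge $e\in\pth(g)$. It is \emph{short} if $|\pth(g)|=2$ and \emph{long} otherwise. There are fewer than $p^3$ swaps, and exactly $2\zeta_P$ of them are short. Define
\begin{equation}
U_s:=\frac{y_g-y_e}{2}\in\{-1,0,1\},\qquad S_s:=n\big(\hA_g-\hA_e\big),
\end{equation}
so that $S_s$ is a sum of $n$ independent copies of $U_s$. We say that $s$ is \emph{crossed} if $S_s\ge0$.

Let $\ell:=|\pth(g)|$. From~\eqref{eq:product} and the identity $2U_s^2=1-y_ey_g$, we obtain
\begin{equation}
2\,\bbE[U_s]=-\kappa\rho\,(1-\rho^{\ell-1}),\qquad 2\,\bbE[U_s^2]=1-\kappa^{\nu}\rho^{\ell-1}, \label{eq:moments}
\end{equation}
where $\nu=1$ if $e$ and $g$ share a node and $\nu=2$ otherwise. A short swap has $\ell=2$ and $\nu=1$. Comparing~\eqref{eq:moments} with~\eqref{eq:ab} therefore gives
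\begin{equation}
\bbP(U_s=-1)=a,\qquad \bbP(U_s=1)=b\qquad\text{for every short swap }s. \label{eq:shortlaw}
\end{equation}

Let $\cB(n)$ be the event that some long swap is crossed or that two distinct swaps are crossed. Let $h(k)$ equal $0$, $1/2$, or $1$ according as $k<0$, $k=0$, or $k>0$. The first lemma describes the learner exactly when $\cB(n)$ does not occur.

\begin{lemma}\label{lem:reduce}
Outside $\cB(n)$, the conditional probability of $\cA_P(n)$ given the samples equals $\sum_{s\ \mathrm{short}}h(S_s)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reduce}.
\end{IEEEproof}

The second lemma shows that $\cB(n)$ is exponentially negligible on the scale $\lambda^n$.

\begin{lemma}\label{lem:bad}
There is a constant $\gamma\in(0,\lambda)$ such that $\bbP(\cB(n))\le p^6\gamma^n$ for all $n\ge1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bad}.
\end{IEEEproof}

\section{Exact Asymptotics: Noiseless and Noisy Samples}\label{sec:exact}
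It remains to evaluate the contribution of the two short swaps on a two-edge path. This is
\begin{equation}
G(n):=2\,\bbE[h(S_s)]=2\,\bbP(S_s>0)+\bbP(S_s=0),
\end{equation}
where $s$ is any short swap. By~\eqref{eq:shortlaw}, $G(n)$ depends only on $\theta$, $q$, and $n$.

\begin{lemma}\label{lem:integral}
Let $\phi(t):=1-\sigma^2(1-\cos t)$. For every $n\ge1$,
\begin{equation}
G(n)=\frac{\lambda^n}{2\pi}\int_{-\pi}^{\pi}\phi(t)^n\,\frac{1-z^2}{1-2z\cos t+z^2}\,\mathrm{d}t . \label{eq:integral}
\end{equation}
Consequently, as $n\to\infty$,
\begin{equation}
G(n)=\frac{\lambda^n}{\sqrt{2\pi\sigma^2n}}\;\frac{1+z}{1-z}\left[1+\frac{1-3\sigma^2}{8\sigma^2n}-\frac{z}{(1-z)^2\sigma^2n}+O(n^{-2})\right]. \label{eq:expansion}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:integral}.
\end{IEEEproof}

The three lemmas yield the main theorem, which we state in the form used in~\cite{TTZ20}.

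\begin{theorem}\label{thm:main}
Fix a tree on $p\ge3$ nodes, $0<\theta<1/2$, and $0\le q<1/2$. Define
\begin{equation}
\tilde f(n):=\frac{\lambda^n}{\sqrt{2\pi\sigma^2n}}\left[1+\frac{1-3\sigma^2}{8\sigma^2n}\right],\qquad
f(n):=\frac{\tilde f(n)}{1-z}\left[1-\frac{z(1+z)}{2(1-z)^2\sigma^2n}\right].
\end{equation}
Then, as $n\to\infty$,
\begin{equation}
\bbP(\cA_P(n))=\zeta_P\big(2f(n)-\tilde f(n)\big)\big(1+O(n^{-2})\big). \label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The case $q=0$ is \cite[Thm.~3]{TTZ20} and the general case is \cite[Thm.~5]{TTZ20}, each with $O(n^{-2})$ in place of $o(n^{-1})$. Taking logarithms also gives the error exponent $-\log\lambda$ of \cite[Thms.~2 and~4]{TTZ20}, which is here a consequence of the proof rather than an input to it.

\subsection{Comparison with related work}
The proof differs from that of~\cite{TTZ20} in three places.

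\emph{Non-dominant events.} In \cite[Apps.~C and~J]{TTZ20}, exponents are computed by Sanov's theorem and Lagrange multipliers, and the dominance of three-node sub-trees in a general tree is quoted from~\cite{NKS19b}. Here dominance follows from the two moments in~\eqref{eq:moments}.

\emph{Overlaps and multiple ties.} In \cite[App.~G]{TTZ20}, the tie patterns on three nodes are listed, and their overlaps are discarded by means of a second exponent, for two simultaneous constraints. The contributions of different sub-trees are then added. Here the single identity~\eqref{eq:pair} bounds all overlaps, including those between different sub-trees.

\emph{The prefactor.} In \cite[Apps.~F and~K]{TTZ20}, the probabilities of $\{S_s=0\}$ and $\{S_s\ge0\}$ are expanded separately by quoting \cite[Thms.~3 and~4]{BH59}. Here only the combination $G(n)$ is expanded, directly from~\eqref{eq:integral}. The two $1/n$ terms in~\eqref{eq:expansion} come from the two factors of the integrand.

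\section{Extending Exact Asymptotics to the High-Dimensional Setting}\label{sec:highdim}
The case in which $p$ grows with $n$ was left open in \cite[Sec.~VII]{TTZ20}. In our proof, the tree enters the relative error only through the bound $p^6\gamma^n$ of Lem.~\ref{lem:bad}. It is therefore enough to choose $\gamma$ independently of the tree.

\begin{proposition}\label{prop:highdim}
Lem.~\ref{lem:bad} holds for every tree with
\begin{equation}
\gamma=\lambda-\min\Big\{\rho(1-\lambda),\ \tfrac12\theta^4\big(1-\sqrt z\big)^2\Big\}. \label{eq:gamma}
\end{equation}
Hence, for fixed $\theta$ and $q$, the expansion~\eqref{eq:main} holds uniformly over all trees with $3\le p\le\exp(cn)$ nodes, where $c:=\frac17\log(\lambda/\gamma)>0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:highdim}.
\end{IEEEproof}

\section{Reflections}\label{sec:reflect}
Up to an exponentially small relative error, the probability of learning a homogeneous Ising tree incorrectly is $\zeta_P$ times the integral in~\eqref{eq:integral}. Further terms of the expansion thus require only further Taylor coefficients of one explicit integrand.

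Two questions seem worth pursuing. We have not optimized the constant $c$ in Prop.~\ref{prop:highdim}, and it would be interesting to find the growth rate of $p$ at which~\eqref{eq:main} ceases to hold. Also, our argument relies on the weights being sample averages. Exact asymptotics for the empirical mutual information weights of~\cite{ChowLiu68} would need an additional idea.

\appendices

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
A pair that is strictly lightest on some cycle lies in no MWST. Indeed, if it is deleted from a spanning tree, a heavier pair of that cycle reconnects the two pieces. Applying this to the cycle $\pth(g)\cup\{g\}$, we see that a non-edge $g$ can lie in an MWST only if some swap $(e,g)$ is crossed.

If no swap is crossed, then $\cE_P$ is the only MWST, and both quantities in the lemma vanish. The only other possibility outside $\cB(n)$ is that exactly one swap $s=(e,g)$ is crossed and that it is short, say $\pth(g)=\{e,e'\}$. Then $\hA_{e'}>\hA_g\ge\hA_e$. Every MWST is contained in $\cE_P\cup\{g\}$, and so is obtained from this set by deleting a lightest side of the triangle $\{e,e',g\}$. If $S_s>0$, then $e$ is deleted and an error is certain. If $S_s=0$, then $e$ and $g$ are equally likely to be deleted.\footnote{This is immediate for a uniformly chosen MWST. In Prim's or Kruskal's algorithm, $e$ or $g$ can be selected only at a step where the heavier pair $e'$ is not admissible. The endpoints of $e'$ are then on the same side of the cut (Prim) or in the same component (Kruskal), so $e$ is admissible if and only if $g$ is.} In both cases the conditional error probability is $h(S_s)$, and all other terms of the sum are zero.
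\qed

\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}
The event $\cB(n)$ is the union of the events $\{S_s\ge0,\,S_{s'}\ge0\}$ over the pairs of swaps such that either $s\ne s'$, or $s=s'$ is long. There are fewer than $p^6$ such pairs. Since $z<1$, Markov's inequality gives
\begin{equation*}
\bbP(S_s\ge0,\,S_{s'}\ge0)\le m(s,s')^n,\qquad\text{where}\quad m(s,s'):=\bbE\big[z^{-(U_s+U_{s'})/2}\big].
\end{equation*}
It suffices to show that $m(s,s')<\lambda$ for each of these pairs, and to let $\gamma$ be the largest of these values.

\emph{One swap.} As $U_s$ takes values in $\{-1,0,1\}$,
\begin{equation}
m(s,s)-1=\frac{1-z^2}{2z}\,\bbE[U_s]+\frac{(1-z)^2}{2z}\,\bbE[U_s^2]. \label{eq:linear}
\end{equation}
For a short swap, the two moments are $b-a$ and $a+b$, and $m(s,s)=1-a-b+az+b/z=\lambda$.

For a long swap, put $L:=1+\rho+\cdots+\rho^{\ell-2}$. Since $\ell\ge3$, we have $L\ge1+\rho\ge2\rho\ge(1+\kappa)\rho^{\ell-2}$. By~\eqref{eq:ab} and~\eqref{eq:moments}, $\bbE[U_s]=L(b-a)$ and
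\begin{align*}
2\,\bbE[U_s^2]\le1-\kappa^2\rho^{\ell-1}&=(1-\rho)L+(1-\kappa)\rho\cdot(1+\kappa)\rho^{\ell-2}\\
&\le(1-\rho)L+(1-\kappa)\rho L=2L(a+b).
\end{align*}
Thus the right side of~\eqref{eq:linear} is at most $L$ times its value for a short swap, and
\begin{equation}
m(s,s)\le1-L(1-\lambda)\le\lambda-\rho(1-\lambda)<\lambda. \label{eq:long}
\end{equation}

\emph{Two distinct swaps.} The identity $2uv=u^2+v^2-(u-v)^2$ gives
\begin{equation}
m(s,s')=\frac{m(s,s)+m(s',s')}{2}-\frac12\,\bbE\Big[\big(z^{-U_s/2}-z^{-U_{s'}/2}\big)^2\Big]. \label{eq:pair}
\end{equation}
We have just shown that the first term is at most $\lambda$. The monomials $y_g$ are linearly independent on $\{+1,-1\}^p$, so $U_s$ and $U_{s'}$ are different functions of $\bry$. Since $\bry$ has full support, the expectation in~\eqref{eq:pair} is positive. Hence $m(s,s')<\lambda$.
\qed

\section{Proof of Lemma~\ref{lem:integral}}\label{app:integral}
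\emph{The integral.} For a short swap $s$ and $k\in\mathbb{Z}$, let $r_k:=z^{-k}\,\bbP(S_s=k)$. By~\eqref{eq:shortlaw} and $az=b/z=\sqrt{ab}$,
\begin{equation*}
\sum_k r_k\,\rme^{\rmi kt}=\Big(1-a-b+az\,\rme^{-\rmi t}+\frac bz\,\rme^{\rmi t}\Big)^n=\lambda^n\phi(t)^n .
\end{equation*}
This function is even, so $r_k=r_{-k}$. Therefore
\begin{equation*}
G(n)=r_0+2\sum_{k>0}z^kr_k=\sum_k z^{|k|}r_k=\frac{\lambda^n}{2\pi}\int_{-\pi}^{\pi}\phi(t)^n\sum_k z^{|k|}\rme^{-\rmi kt}\,\mathrm{d}t .
\end{equation*}
Summing the two geometric series gives the Poisson kernel in~\eqref{eq:integral}.

\emph{The expansion.} By~\eqref{eq:ab}, $\lambda\phi(t)\ge1-2(a+b)=\kappa\rho>0$, so $\log\phi$ is smooth and even. Taylor's theorem gives, uniformly for $|t|\le\pi$,
\begin{align*}
\log\phi(t)&=-\frac{\sigma^2t^2}{2}+\alpha t^4+O(t^6),&\alpha&:=\frac{\sigma^2(1-3\sigma^2)}{24},\\
\frac{1-z^2}{1-2z\cos t+z^2}&=\frac{1+z}{1-z}\big[1-\beta t^2+O(t^4)\big],&\beta&:=\frac{z}{(1-z)^2}.
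\end{align*}
All implied constants in this appendix depend only on $\theta$ and $q$.

Put $u:=n\log\phi(t)$ and $v:=-n\sigma^2t^2/2$. Both are at most $-n\sigma^2t^2/5$, because $\log\phi(t)\le-\sigma^2(1-\cos t)$ and $1-\cos t\ge2t^2/\pi^2\ge t^2/5$. Using $|\rme^u-\rme^v(1+u-v)|\le(u-v)^2\,\rme^{\max\{u,v\}}$, we find that the integrand in~\eqref{eq:integral} equals
\begin{equation*}
\frac{1+z}{1-z}\,\rme^{-n\sigma^2t^2/2}\big(1+n\alpha t^4-\beta t^2\big)+O\Big(\big(t^4+nt^6+n^2t^8\big)\,\rme^{-n\sigma^2t^2/5}\Big).
\end{equation*}
Rescaling $t$ by $\sqrt n$ shows that the remainder integrates to $O(n^{-5/2})$. Extending the integral of the main term to $\mathbb{R}$ changes it by an exponentially small amount. A centered Gaussian with variance $1/(n\sigma^2)$ has fourth moment $3/(n\sigma^2)^2$, so
\begin{equation*}
G(n)=\frac{\lambda^n}{\sqrt{2\pi\sigma^2n}}\;\frac{1+z}{1-z}\left[1+\frac{3\alpha}{\sigma^4n}-\frac{\beta}{\sigma^2n}+O(n^{-2})\right],
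\end{equation*}
which is~\eqref{eq:expansion}.
\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The two quantities in Lem.~\ref{lem:reduce} always lie in $[0,2\zeta_P]$, and they agree outside $\cB(n)$. Their expectations are $\bbP(\cA_P(n))$ and $\zeta_PG(n)$. By Lem.~\ref{lem:bad} and~\eqref{eq:expansion},
\begin{equation}
\left|\frac{\bbP(\cA_P(n))}{\zeta_P\,G(n)}-1\right|\le\frac{2p^6\gamma^n}{G(n)}=O\big(p^6\sqrt n\,(\gamma/\lambda)^n\big), \label{eq:relative}
\end{equation}
which is exponentially small. Finally, the definition of $f(n)$ gives
\begin{equation*}
2f(n)-\tilde f(n)=\tilde f(n)\,\frac{1+z}{1-z}\left[1-\frac{z}{(1-z)^2\sigma^2n}\right],
\end{equation*}
and by~\eqref{eq:expansion} this equals $G(n)\big(1+O(n^{-2})\big)$.
\qed

\section{Proof of Proposition~\ref{prop:highdim}}\label{app:highdim}
Distinct values of $z^{-U_s/2}$ differ by at least $1-\sqrt z$. In view of~\eqref{eq:long} and~\eqref{eq:pair}, the value~\eqref{eq:gamma} is valid once we show that $\bbP(U_s\ne U_{s'})\ge\theta^4$ for distinct swaps $s=(e,g)$ and $s'=(e',g')$.

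Condition on $w_1,\ldots,w_p$, and identify $\{+1,-1\}$ with the field $\mathbb{F}_2$. By~\eqref{eq:product}, the quadruple $(y_e,y_g,y_{e'},y_{g'})$ is an affine function of the edge signs, of rank at most four. The vector $\bry$ can still take every value, so the range of this function contains a point at which $U_s\ne U_{s'}$. Choose at most four edges whose columns span the image of the linear part. Whatever the other edge signs are, some setting of the chosen signs produces that point, and this setting has probability at least $\theta^4$. This proves the first claim.

The implied constants in~\eqref{eq:expansion} and~\eqref{eq:relative} depend only on $\theta$ and $q$. For $p\le\exp(cn)$, the right side of~\eqref{eq:relative} is $O(\sqrt n\exp(-cn))$, which proves the second claim.
\qed

\end{document}
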